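\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bT}{\overline{\mathbf{T}}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{The Gaussian Rate--Distortion Function of Approximate Gradient Coding When Most Workers Straggle}
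\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approximate gradient coding, each of $n$ workers holds at most a fraction $p$ of a training set, and a parameter server estimates the full gradient from the messages of any $f$ of them. We ask how small the error can be when every worker sends $R$ nats per gradient coordinate. All data assignments and all encoders, linear or not, are allowed. The partial gradients are modeled as independent standard Gaussian vectors, so that the mean squared error of a linear scheme is its usual normalized approximation error. Our main result determines the optimal worst-case error as $n/f\to\infty$ with $fp$ and $R$ bounded. Up to a vanishing term, it is the root $D$ of
\[
(1-p)(1/D-1)=fp\,\bigl(1-e^{-2R}D^{-1/f}\bigr).
\]
This is the distortion--rate function of the quadratic Gaussian CEO problem with $f$ agents and noise variance $(1-p)/p$. It is achieved by quantizing and binning each worker's local sum, and the new part is the converse. We also treat every fixed straggler fraction $q\in(0,1)$. With replication factor $\gamma$ and $n\to\infty$, every scheme has worst-case error at least $q/(q+2\gamma R(1-q))$. For $R\le1$ we achieve this bound up to an absolute constant factor and an additive term that is exponentially small in $\gamma R$.
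\end{abstract}

\section{Introduction}

Training a large model on a cluster requires a parameter server (PS) to collect a sum of gradients from its workers at every iteration. Two things slow this step down. Some workers, called stragglers, answer late or never. Moreover, every answer is a vector whose dimension $d$ is the size of the model.

Gradient coding \cite{tandon} deals with stragglers by giving each part of the data to several workers. Ye and Abbe \cite{yeabbe} showed that the same redundancy can also shorten the messages, and they found the optimal tradeoff for exact recovery by linear schemes. Exact recovery is costly, since the replication has to exceed the number of stragglers.

Munim and Ramamoorthy \cite{MR} therefore began a systematic study of schemes that are both approximate and communication-efficient. Their workers send $d/m$ real linear combinations of gradient entries. They analyze several constructions and prove a worst-case lower bound for such schemes.

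Their work leads to a basic question. \emph{For a given amount of computation and communication per worker, what is the least error that any scheme can guarantee?} A full answer has to count communication in bits, since a real number can carry arbitrarily much information. It also has to cover nonlinear encoders, since every quantizer is nonlinear. Finally, it has to optimize over the assignment of data to workers.

In this work we answer the question for independent Gaussian partial gradients. The answer is asymptotically exact when the responding workers are a small fraction of the cluster, provided that their total load and the rate stay bounded. For an arbitrary straggler fraction and rates of at most one nat per coordinate, it is correct up to a constant factor and an exponentially small additive term. Table~\ref{tab:results} lists the results.

\begin{table}[t]
\centering
\caption{Bounds on the optimal worst-case error for independent Gaussian partial gradients. The function $\Delta$ is defined in \eqref{eq:Delta}, $\varphi=q/(q+2\gamma R(1-q))$, and $C$ is an absolute constant.}
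\label{tab:results}
\begin{tabular}{lll}
\toprule
\textbf{Construction/result} & \textbf{Range} & \textbf{Error guarantee}\\
\midrule
Local sums and binning (Theorem~\ref{thm:sum}) & all $n,f,p,R$ & at most $\Delta(f,p,R)$\\
Nested blocks and expanders (Theorem~\ref{thm:tree}) & $\gamma,q$ fixed, $R\le1$, $n\to\infty$ & at most $C(\varphi+e^{-\gamma R/C})$\\
\midrule
Matching lower bound (Theorem~\ref{thm:main}) & $n/f\to\infty$, $fp$ and $R$ bounded & at least $\Delta(f,p,R)-o(1)$\\
General lower bound (Theorem~\ref{thm:allq}) & $\gamma,q,R$ fixed, $n\to\infty$ & at least $\varphi$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} reviews earlier work and describes our contributions, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:sum} and~\ref{sec:tree} contain the two constructions. Section~\ref{sec:lower} proves the lower bounds, with one estimate deferred to the Appendix. Section~\ref{sec:tradeoff} combines the bounds, and Section~\ref{sec:conclusion} states what remains open.

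\section{Background, Related Work and Summary of Contributions}
\label{sec:background}

The training set is split into $k$ data subsets, with partial gradients $\bfg_1,\dots,\bfg_k\in\mathbb R^d$. The PS wants $\bfg=\sum_x\bfg_x$. There are $n$ workers, each assigned at most $\delta$ data subsets, and $s$ of them straggle. We write $p=\delta/k$ for the normalized load, $\gamma=np$ for the replication factor, and $f=n-s$ for the number of non-stragglers.

\noindent\textbf{Exact recovery:} Linear messages of length $d/m$ allow exact recovery if and only if $\gamma\ge s+m$ \cite{tandon,yeabbe}.

\noindent\textbf{Approximate recovery:} Below this threshold, a linear scheme is judged by the least-squares distance between the coefficients that the PS can realize and those of $\bfg$ \cite{raviv,charles,MR}.

\noindent\textbf{The CEO problem:} In this problem of multiterminal source coding, several agents observe independently corrupted copies of a Gaussian source and describe them separately to a decoder \cite{VB}. Its rate region was found by Oohama \cite{oohama98,oohama05} and by Prabhakaran, Tse and Ramchandran \cite{PTR}.

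\subsection{Discussion of Related Work}

For $m=1$, codes for worst-case stragglers have been built from expanders \cite{raviv} and from balanced incomplete block designs (BIBDs) \cite{kadhe}. Random stragglers are studied in \cite{charles,wang,bitar}, and both models in \cite{GW}.

The worst-case lower bounds of \cite{raviv} and \cite[Theorem 2]{MR} concern linear codes. They count the data subsets that the stragglers can cut off. With a fixed straggler fraction $q$ and fixed $m$, the normalized bound of \cite{MR} is at most $q/\delta+o(1)$ as $n\to\infty$. It therefore does not reflect the price of shorter messages. Recent papers combine gradient coding with particular quantizers or compressors \cite{song,li}. We know of no earlier converse for this problem that covers all finite-rate encoders and all assignments.

The closest source coding result is that of Ishwar, Puri, Ramchandran and Pradhan \cite{ishwar}. They show that one code for $n$ agents attains the $f$-agent CEO distortion from every set of $f$ messages. Our first construction is a direct application of their theorem. Federated averaging has also been modeled as a CEO problem, by assuming that each local gradient is the global gradient plus independent noise \cite{zhang}.

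The CEO converses do not apply to gradient coding, because they need observations that are conditionally independent given the target. In gradient coding the designer chooses the observations, and a worker sees each of its partial gradients separately. Workers with overlapping data can then cooperate. For example, they can send different symbols of an erasure code applied to a common description. Algebraic codes are also known to beat independent quantization and binning for some linear functions of Gaussian sources \cite{KP}.

\subsection{Main Contributions}

Our main contribution is Theorem~\ref{thm:main}. In the Gaussian model, when $n/f\to\infty$ with $fp$ and $R$ bounded, no assignment and no form of cooperation improves on the CEO distortion. Together with the first construction, this determines the rate--distortion function in that regime.

The proof has three ingredients.
\begin{itemize}
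\item A $k\times k$ matrix records how well a set of messages predicts each linear combination of the partial gradients. It turns arbitrary encoders into objects of linear algebra.
\item A variational argument finds a distribution on the workers under which any given assignment has almost no pairwise correlations.
\item An explicit vector supported on the data that the non-stragglers do not hold certifies that their error is large.
\end{itemize}
The second ingredient is inspired by correlation rounding \cite{montanari,RT}, and the third is analyzed through Hoeffding's decomposition \cite{hoeffding}. We also borrow from \cite{oohama98,PTR} the idea of dividing the rate into a part that describes a common signal and a remainder.

Our second contribution covers every straggler fraction. Theorem~\ref{thm:allq} shows that, for fixed $q$ and $n\to\infty$, the error cannot decay faster than $1/(\gamma R)$. Theorem~\ref{thm:tree} attains this order for $R\le1$. It uses a new code that describes nested blocks of data with different precisions.

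\section{Problem Formulation}
\label{sec:model}

Let $[n]=\{1,\dots,n\}$. Logarithms are natural, so one bit is $\ln2$ nats. Throughout, $\bfg_1,\dots,\bfg_k$ have i.i.d.\ $\mathcal N(0,1)$ entries.

\begin{defn}
An $(n,p,R)$ \emph{scheme} consists of the following.
\begin{itemize}
\item Positive integers $k,d$ and an assignment matrix $\bfA\in\{0,1\}^{k\times n}$ whose columns $a_1,\dots,a_n$ each have at most $pk$ ones. Worker $j$ \emph{holds} data subset $x$ if $a_j(x)=1$.
\item A random seed $\Omega$, known to everyone and independent of the gradients.
\item Messages $M_1,\dots,M_n$. The message $M_j$ is an arbitrary measurable function of $\Omega$ and $(\bfg_x:a_j(x)=1)$, and takes at most $e^{Rd}$ values.
\end{itemize}
For $\cF\subseteq[n]$, let $M_\cF=(M_j)_{j\in\cF}$ and
\[
\Err_\cF=\frac1{kd}\,\E\bigl\|\bfg-\E[\bfg\mid M_\cF,\Omega]\bigr\|_2^2 .
\]
The optimal worst-case error $D^*(n,f,p,R)$ is the infimum of $\max_{|\cF|=f}\Err_\cF$ over all $(n,p,R)$ schemes.
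\end{defn}

Thus the stragglers are chosen with knowledge of the scheme, but not of the seed or the gradients. Our lower bounds hold for all $k$ and $d$. Our constructions choose $k$ and take $d$ large.

\begin{remark}
In the notation of \cite{MR}, a linear scheme with decoding matrix $\mathbf R$ makes the error $\mathbf Z(\mathbf{BR}-\mathbf F)$. For i.i.d.\ standard Gaussian entries, its expected squared norm is $(d/m)\|\mathbf{BR}-\mathbf F\|_F^2$, and the optimal decoder is linear. Applied to such a scheme, our error is therefore the approximation error of \cite{MR} divided by $mk$.
\end{remark}

For $\gamma\ge1$, $q\in(0,1)$ and $R>0$, let $\underline D(\gamma,q,R)$ and $\overline D(\gamma,q,R)$ be the lower and upper limits of $D^*(n,n-\lfloor qn\rfloor,\gamma/n,R)$ as $n\to\infty$. We put
\[
\varphi(\gamma,q,R)=\frac{q}{q+2\gamma R(1-q)} .
\]

\begin{defn}
For an integer $f\ge1$, $p\in[0,1]$ and $R\ge0$, let $\Delta(f,p,R)$ be the root $D\in(0,1]$ of
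\begin{equation}\label{eq:Delta}
(1-p)\Bigl(\frac1D-1\Bigr)=fp\,\bigl(1-e^{-2R}D^{-1/f}\bigr).
\end{equation}
\end{defn}

The right side minus the left side is strictly increasing in $D$. It tends to $-\infty$ as $D\to0$ and is nonnegative at $D=1$. Hence the root exists, is unique, and is continuous in $(p,R)$. Moreover, the left side is at most the right side exactly when $D\ge\Delta$.

For $R>0$, let $\Lambda=fp(1-e^{-2R})$. Then
\begin{equation}\label{eq:sandwich}
\frac{1-p}{1-p+\Lambda}\le\Delta(f,p,R)\le\frac1{1+\Lambda}.
\end{equation}
The first inequality holds because the right side of \eqref{eq:Delta} is at most $\Lambda$. For the second, take $D=1/(1+\Lambda)$. Then $D^{-1/f}\le1+\Lambda/f$, so the right side of \eqref{eq:Delta} is at least $(1-p)\Lambda$, which equals the left side.

\begin{example}
Let every worker hold half of the data and send one bit per coordinate, and let the PS hear from two arbitrary workers. With $f=2$, $p=1/2$ and $e^{-2R}=1/4$, equation \eqref{eq:Delta} gives $\Delta=4/9$. By Theorems~\ref{thm:sum} and~\ref{thm:main}, the optimal error tends to $4/9$ as $n\to\infty$.

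For every other fixed rate the limit exceeds $1/3$. By contrast, with the assignment of Section~\ref{sec:sum} any two workers miss only a quarter of the data. Forwarding all partial gradients would therefore give error $1/4$.
\end{example}

We use the following notation. The uniform average over $x\in[k]$ is denoted by $\E_x$. For $u,v\in\mathbb R^k$, let $\ip uv=\E_x\,u(x)v(x)$ and $\|u\|^2=\ip uu$, so that the all-ones vector $\one$ has norm one. The Euclidean norm is written $\|\cdot\|_2$. Products of vectors in $\mathbb R^k$ are taken entrywise. Finally, let
\[
\bfg[u]=k^{-1/2}\sum_xu(x)\bfg_x\sim\mathcal N(0,\|u\|^2\bfI_d).
\]
Pairwise orthogonal vectors $u$ give independent vectors $\bfg[u]$.

\section{Construction based on Local Sums and Binning}
\label{sec:sum}

We use the following known result.

\begin{prop}[\cite{ishwar}]\label{prop:BT}
Let $X,N_1,\dots,N_n\in\mathbb R^d$ be independent, with $X\sim\mathcal N(0,\bfI_d)$ and $N_j\sim\mathcal N(0,\sigma_N^2\bfI_d)$, where $\sigma_N^2>0$. Let encoder $j$ observe $X+N_j$. Suppose that $1\le f\le n$ and that $D\in(0,1)$ satisfies
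\[
\sigma_N^2(1/D-1)<f\bigl(1-e^{-2R}D^{-1/f}\bigr).
\]
Then, for all large $d$, there are encoders of rate $R$ such that $X$ can be estimated from any $f$ of the messages with mean squared error at most $D$ per coordinate.
\end{prop}

The code is Berger--Tung quantization followed by random binning. Its codebooks and bins are drawn independently for each encoder, so they do not depend on which encoders respond. In our model they may be included in $\Omega$.

\begin{thm}\label{thm:sum}
For all $1\le f\le n$, $p\in[0,1]$ and $R>0$, we have $D^*(n,f,p,R)\le\Delta(f,p,R)$.
\end{thm}

\begin{proof}
The claim is trivial if $\Delta=1$, which includes the case $p=0$. Since $D^*$ is nonincreasing in $p$ and $\Delta$ is continuous, we may assume that $p=i/\ell\in(0,1)$ is rational.

Index the data subsets by $x\in[\ell]^n$, and let worker $j$ hold $x$ when $x_j\le i$. Then $\|a_j\|^2=p$, and $\ip{a_j}{a_{j'}}=p^2$ for $j\ne j'$. So the vectors $\one$ and $a_j/p-\one$, $j\in[n]$, are pairwise orthogonal, and $\|a_j/p-\one\|^2=(1-p)/p$.

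Worker $j$ computes its rescaled local sum
\[
\bfg[a_j/p]=\bfg[\one]+\bfg[a_j/p-\one].
\]
This is the setting of Proposition~\ref{prop:BT}, with $X=\bfg/\sqrt k$ and $\sigma_N^2=(1-p)/p$. Its hypothesis holds for every $D\in(\Delta,1)$.
\end{proof}

\begin{remark}
Only the sizes and pairwise overlaps of the workers' data were used. Any orthogonal array of strength two can therefore replace $[\ell]^n$, which makes $k$ much smaller. Pairwise balanced assignments appear in gradient coding in \cite{kadhe,bitar,MR}.
\end{remark}

\section{Construction based on Nested Blocks and Expanders}
\label{sec:tree}

The error of the first construction does not vanish as $q\to0$, because the workers' quantization errors accumulate. Our second construction describes sums over large blocks of data precisely and sums over small blocks coarsely. The PS uses a coarse description only inside a larger block whose description has been lost.

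We need the following theorem of Marcus, Spielman and Srivastava \cite{MSS}. For every $\delta'\ge3$ and every $k'$, there is a $\delta'$-regular bipartite multigraph with $k'$ vertices on each side whose bi-adjacency matrix $\bfC$ satisfies $\|\bfC u\|_2\le2\sqrt{\delta'-1}\,\|u\|_2$ for all $u\perp\one$.

\begin{thm}\label{thm:tree}
There is an absolute constant $C$ such that, for all $\gamma\ge1$, $q\in(0,1)$ and $0<R\le1$,
\[
\overline D(\gamma,q,R)\le C\bigl(\varphi(\gamma,q,R)+e^{-\gamma R/C}\bigr).
\]
\end{thm}

\begin{proof}
Suppose first that $q>1/4$. Since $1-e^{-2R}\ge R/2$, Theorem~\ref{thm:sum} and \eqref{eq:sandwich} give
\[
\overline D\le\frac1{1+\gamma R(1-q)/2}\le16\varphi .
\]
If $\gamma R\le200$, the claim is trivial for large $C$. So assume that $q\le1/4$ and $\gamma R>200$.

\emph{Parameters.} Let $\gamma_0$ be the largest power of $2$ that is at most $\gamma/3$. Let $\delta_0=4^H$ be the largest power of $4$ that is at most $R\gamma_0/32$. Then $H\ge0$ and $\delta_0>\gamma R/768$.

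We use only $n'$ workers, where $n'$ is the largest multiple of $\gamma_0$ not exceeding $n$, and we set $k=n'\delta_0/\gamma_0$. At level $h\in\{0,\dots,H+1\}$, split $[k]$ into consecutive blocks of size $\ell_h$, with the following parameters:
\[
\begin{array}{c|cccc}
&\text{block size }\ell_h&\text{replication }\gamma_h&\text{blocks per worker }\delta_h&\text{rate }r_h\\\hline
0\le h\le H&2^h&\gamma_0/2^h&4^{H-h}&h+1\\
h=H+1&4^H&\gamma_0&1&4\delta_0
\end{array}
\]
The partitions are nested, and $(k/\ell_h)\gamma_h=n'\delta_h$. Each ratio $\gamma_h/\delta_h$ is a power of $2$ that is at least $32$.

\emph{Assignment.} Let $\bfC_h$ be a $\delta_h$-regular bi-adjacency matrix of order $k/\ell_h$ with $\|\bfC_hu\|_2^2\le4\delta_h\|u\|_2^2$ for $u\perp\one$. We use the identity if $\delta_h=1$, and the theorem above otherwise. As in the coset assignments of \cite{MR}, let $\bfA_h=[\bfC_h\ \cdots\ \bfC_h]$, here with $\gamma_h/\delta_h$ copies. This matrix has $n'$ columns, row sums $\gamma_h$ and column sums $\delta_h$. By the Cauchy--Schwarz inequality,
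\begin{equation}\label{eq:expander}
\|\bfA_hu\|_2^2\le4\gamma_h\|u\|_2^2\qquad\text{for }u\perp\one .
\end{equation}
Worker $j$ holds every level-$h$ block $B$ with $\bfA_h(B,j)>0$. Its normalized load is at most $\sum_h\gamma_h/n'$. Since $\sum_h\gamma_h<3\gamma_0\le\gamma$, this is at most $\gamma/n$ for large $n$.

\emph{Encoding.} For each level-$h$ block $B$, quantize $\sum_{x\in B}\bfg_x$ at rate $r_h$. By the Gaussian rate--distortion theorem \cite{CT}, for large $d$ this can be done with mean squared error at most $2\ell_he^{-2r_h}$ per coordinate. We reconstruct at centroids, so the quantization error has mean zero.

Encode the quantizer index with a Reed--Solomon code of length $\gamma_h$ and dimension $\gamma_h/2$. Distribute its symbols so that worker $j$ sends $\bfA_h(B,j)$ of them. Up to a term that vanishes as $d\to\infty$, the rate of each worker is
\[
\sum_{h=0}^{H+1}\frac{2r_h\delta_h}{\gamma_h}\le\frac{\delta_0}{\gamma_0}\Bigl(2\sum_{h\ge0}(h+1)2^{-h}+8\Bigr)=\frac{16\delta_0}{\gamma_0}\le\frac R2 .
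\]

\emph{Decoding.} Call a block \emph{lost} if more than half of its symbols belong to stragglers. The PS can recover the description of every other block. It starts with the blocks of level $H+1$ and replaces each lost block by its sub-blocks one level down, repeating as needed. A lost block of level $0$ is estimated by zero. The PS then adds up the estimates of the resulting disjoint blocks.

\emph{Error.} Let $\mathcal S$ be the set of stragglers among the $n'$ workers. For large $n$ we have $|\mathcal S|\le qn\le n'/3$. Apply \eqref{eq:expander} to $u=\one_{\mathcal S}-(|\mathcal S|/n')\one$, for which $\|u\|_2^2\le qn$. The entry of $\bfA_hu$ at a lost block exceeds $\gamma_h/6$. Hence the number $N_h$ of lost level-$h$ blocks is at most $144qn/\gamma_h$.

The errors on disjoint blocks are independent and have mean zero, so their variances add. Also, $\ell_{h+1}/\gamma_{h+1}\le4^{h+1}/\gamma_0$ for $0\le h\le H$. Therefore
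\begin{align*}
k\Err_\cF&\le N_0+\sum_{h=0}^{H}2N_{h+1}\ell_{h+1}e^{-2(h+1)}+2ke^{-8\delta_0}\\
&\le\frac{144qn}{\gamma_0}\Bigl(1+2\sum_{h\ge1}(4/e^2)^h\Bigr)+2ke^{-8\delta_0}.
\end{align*}
Dividing by $k$ and letting $n\to\infty$ gives $\overline D\le500q/\delta_0+2e^{-8\delta_0}$. The theorem follows because $\delta_0>\gamma R/768$ and $q/(\gamma R)\le3\varphi$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{A Matrix Attached to a Set of Messages}

Fix an $(n,p,R)$ scheme. For $\cU\subseteq[n]$, define the symmetric $k\times k$ matrix $\bfT_\cU$ by
\[
\ip u{\bfT_\cU u}=\frac1d\,\E\bigl\|\E[\bfg[u]\mid M_\cU,\Omega]\bigr\|_2^2,\qquad u\in\mathbb R^k .
\]
Let $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ denote the eigenvalues of a positive semidefinite matrix, continued by zeros.

\begin{lemma}\label{lem:T}
The matrices $\bfT_\cU$ have the following properties.
\begin{enumerate}
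\item[(a)] If $\cF\subseteq\cU$, then $0\preceq\bfT_\cF\preceq\bfT_\cU\prec\bfI$. Also, $\Err_\cF=1-\ip\one{\bfT_\cF\one}$.
\item[(b)] If $y(x)=0$ for every $x$ held by a worker in $\cF$, then $\bfT_\cF y=0$.
\item[(c)] $\tr\bfT_\cU\le2R|\cU|$.
\item[(d)] If $\cU=\cF_1\cup\dots\cup\cF_K$ with $|\cF_l|\le t$ for all $l$, and $\|\psi\|=1$, then
\[
-\sum_{r\ge2}\ln\bigl(1-\lambda_r(\bfT_\cU)\bigr)\le\sum_{l=1}^K\Bigl(2tR+\ln\bigl(1-\ip\psi{\bfT_{\cF_l}\psi}\bigr)\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from the strict inequality, (a) holds because conditional expectation is an orthogonal projection. In (b), the vector $\bfg[y]$ is independent of $(M_\cF,\Omega)$. Hence $\ip y{\bfT_\cF y}=0$, and so $\bfT_\cF y=0$.

Let $v_1,v_2,\dots$ be orthonormal vectors, and let $V=(\bfg[v_1],\bfg[v_2],\dots)$. The components of $V$ are independent standard Gaussian vectors. The $r$th can be estimated from $(M_\cU,\Omega)$ with mean squared error $1-\ip{v_r}{\bfT_\cU v_r}$ per coordinate. Independence and the Gaussian rate--distortion bound \cite{CT} give
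\begin{equation}\label{eq:info}
I(V;M_\cU,\Omega)\ge\sum_rI(\bfg[v_r];M_\cU,\Omega)\ge-\frac d2\sum_r\ln\bigl(1-\ip{v_r}{\bfT_\cU v_r}\bigr).
\end{equation}
The left side is at most $H(M_\cU\mid\Omega)\le|\cU|Rd$. Taking an eigenbasis of $\bfT_\cU$ proves that $\bfT_\cU\prec\bfI$. It also proves (c), since $\lambda\le-\ln(1-\lambda)$.

For (d), let the $v_r$ be an eigenbasis of the compression of $\bfT_\cU$ to $\psi^\perp$, ordered by decreasing eigenvalue. Cauchy's interlacing theorem \cite{HJ} gives $\ip{v_r}{\bfT_\cU v_r}\ge\lambda_{r+1}(\bfT_\cU)$. Put $Y=\bfg[\psi]$. Since $V$, $Y$ and $\Omega$ are independent,
\begin{align*}
I(V;M_\cU,\Omega)&\le I(V;M_\cU\mid Y,\Omega)\le\sum_lH(M_{\cF_l}\mid Y,\Omega)\\
&=\sum_l\bigl(H(M_{\cF_l}\mid\Omega)-I(Y;M_{\cF_l},\Omega)\bigr).
\end{align*}
We have $H(M_{\cF_l}\mid\Omega)\le tRd$. Part (d) follows by applying \eqref{eq:info} to the left side and to each term $I(Y;M_{\cF_l},\Omega)$.
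\end{proof}

\subsection{Choosing the Non-Stragglers}

We will draw the non-stragglers independently from a distribution $\mu$ on $[n]$. For $j\sim\mu$, let
\[
\pi(x)=\E\,a_j(x),\qquad\Gamma(x,x')=\operatorname{Cov}\bigl(a_j(x),a_j(x')\bigr).
\]
Note that $\|\pi\|^2\le\E_x\pi(x)\le p$. The next lemma makes $\Gamma$ small while keeping $\mu$ spread over many workers.

\begin{lemma}\label{lem:mu}
For every assignment of normalized load at most $p$ and every integer $1\le t<n$, there is a distribution $\mu$ such that
\[
t\sum_j\mu_j^2\le\sqrt{t/n}
\qquad\text{and}\qquad
t^3\,\E_{x,x'}\bigl[e^{-t\pi(x)}\Gamma(x,x')^2\bigr]\le\frac{8tp}{\ln(n/t)} .
\]
\end{lemma}

\begin{proof}
Let $\eta=2/\ln(n/t)$, and let $\mu$ minimize
\[
\Phi(\mu)=\E_x\bigl(1-e^{-t\pi(x)}\bigr)+\eta\ln\Bigl(n\sum_j\mu_j^2\Bigr)
\]
over all distributions on $[n]$. The first term is nonnegative, and the uniform distribution has $\Phi\le1$. Hence $n\sum_j\mu_j^2\le e^{1/\eta}=\sqrt{n/t}$, which is the first claim.

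Fix $x'$. For $|\theta|\le1$, the weights $\mu_j\bigl(1+\theta(a_j(x')-\pi(x'))\bigr)$ form a distribution, under which $\pi(x)$ becomes $\pi(x)+\theta\Gamma(x,x')$. The second derivative of $\Phi$ along this line is nonnegative at $\theta=0$. Since $(\ln Q)''\le Q''/Q$ for any positive function $Q$, we obtain
\[
t^2\,\E_x\bigl[e^{-t\pi(x)}\Gamma(x,x')^2\bigr]\le2\eta\,\frac{\sum_j\mu_j^2\,(a_j(x')-\pi(x'))^2}{\sum_j\mu_j^2}.
\]
Now average over $x'$. Because $\|a_j-\pi\|^2\le\|a_j\|^2+\|\pi\|^2\le2p$, the right side averages to at most $4\eta p$.
\end{proof}

\subsection{The Matching Lower Bound}

Given $\mu$ and $t$, let $\cF=\{j_1,\dots,j_t\}$, where $j_1,\dots,j_t$ are i.i.d.\ with law $\mu$. Put $\bT=\E\,\bfT_\cF$ and $P=\ip\one{\bT\one}$, so that $1-P$ is the average error. Assume that $P>0$, and define
\begin{equation}\label{eq:betatau}
b=\bT\one,\qquad\beta=\frac{\|b\|^2}P,\qquad\tau=1-e^{-2R}(1-\beta)^{-1/t}.
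\end{equation}
Let $\psi=b/\|b\|$. The Cauchy--Schwarz inequality gives $P=\ip\one b\le\|b\|$ and $\|b\|^2=\ip\psi{\bT\one}^2\le P\ip\psi{\bT\psi}$. Thus
\begin{equation}\label{eq:beta}
P\le\beta\le\ip\psi{\bT\psi}<1 .
\end{equation}
Informally, $\beta$ measures how well a typical set of messages describes the common signal $\bfg[\psi]$. The number $\tau$ measures how well a worker can describe anything else with the rate that remains.

For $L\ge1$, call $x$ \emph{good} if $(1-\pi(x))^t\ge e^{-L}$. Let $\chi$ be the indicator vector of the good set. For a number $\sigma^2\in[0,p]$ and $j\sim\mu$, define
\begin{gather*}
w=\chi(\one-\pi),\qquad u_j=\chi(a_j-\pi),\\
\zeta=t^3\,\E_{x,x'}\bigl[\chi(x)\chi(x')\Gamma(x,x')^2\bigr],\qquad\omega=t\,\E\bigl(\|u_j\|^2-\sigma^2\bigr)_+ .
\end{gather*}

\begin{lemma}\label{lem:key}
We have $\tau\ge0$. Moreover, for every integer $K\ge2$ and every $v\in\mathbb R^k$,
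\[
\ip{w+v}{\bT(w+v)}^{1/2}\le\bigl(\|v\|^2+t\tau\sigma^2\bigr)^{1/2}+C\bigl(\omega+\sqrt{K\zeta}+K^{-1/2}\bigr)^{1/2},
\]
where $C$ depends only on $L$ and on upper bounds for $tp$ and $R$.
\end{lemma}

The proof is in the Appendix. It uses a vector of the form $w-\sum_iu_{j_i}+(\text{higher-order terms})$ that vanishes on all data held by $\cF$. By Lemma~\ref{lem:T}(b), the messages cannot distinguish $w$ from the remaining terms. The first-order terms contribute $t\tau\sigma^2$. When $\zeta$ is small, the higher-order terms range over too many directions for messages of bounded rate to describe.

\begin{thm}\label{thm:main}
For all $\nu_0,R_0,\varepsilon>0$ there is a constant $K_0$ such that
\[
D^*(n,f,p,R)\ge\Delta(f,p,R)-\varepsilon
\]
whenever $fp\le\nu_0$, $R\le R_0$ and $n\ge K_0f$.
\end{thm}

\begin{proof}
Suppose not. Then there is a sequence of schemes with $n/f\to\infty$, $fp\le\nu_0$ and $R\le R_0$, whose worst-case errors $D$ satisfy $D\le\Delta(f,p,R)-\varepsilon$. Passing to a subsequence, we may assume that either $f$ is constant or $f\to\infty$. In the second case $p\to0$. All $o(1)$ terms refer to this sequence.

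\emph{Step 1: The random set of non-stragglers.} Let $\xi=(f/n)^{1/4}$ and $t=\lfloor(1+\xi)f\rfloor$. Then $t/f\to1$, $n/t\to\infty$ and $tp\le2\nu_0$. Take $\mu$ from Lemma~\ref{lem:mu}.

The expected number of pairs $i<i'$ with $j_i=j_{i'}$ is at most $\frac t2\sqrt{t/n}$. If $|\cF|<f$, there are at least $t-f+1>\xi f$ such pairs. By Markov's inequality this has probability at most $\sqrt2\,\xi$. If $|\cF|\ge f$, then $\Err_\cF\le D$ by Lemma~\ref{lem:T}(a). Therefore
\begin{equation}\label{eq:Plower}
P\ge1-D-o(1)\ge1-\Delta(f,p,R)+\varepsilon-o(1).
\end{equation}
In particular, $P$ is eventually bounded away from zero.

\emph{Step 2: The error term of Lemma~\ref{lem:key} vanishes.} Fix $L$. For good $x$ we have $e^{-t\pi(x)}\ge(1-\pi(x))^t\ge e^{-L}$. So Lemma~\ref{lem:mu} gives $\zeta\le16\nu_0e^L/\ln(n/t)$. With $K=1+\lceil\sqrt{\ln(n/t)}\rceil$, we get $K\to\infty$ and $K\zeta\to0$. It remains to choose $\sigma^2$ so that $\omega\to0$.

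If $f\to\infty$, let $\sigma^2=p$. Good $x$ satisfy $\pi(x)\le L/t$, so
\[
\|u_j\|^2\le\|a_j\|^2+\|\chi\pi\|^2\le p+Lp/t .
\]
Hence $\omega\le Lp\to0$.

If $f$ is constant, let $\sigma^2=p-\|\pi\|^2$. Since $a_j$ is a zero-one vector,
\begin{equation}\label{eq:square}
(a_j-\pi)^2=(a_j-\pi)(\one-2\pi)+\pi(\one-\pi).
\end{equation}
It follows that $\|u_j\|^2\le\ip{u_j}{\one-2\pi}+\sigma^2$. Furthermore,
\[
\E\ip{u_j}{\one-2\pi}^2\le\E_{x,x'}\bigl[\chi(x)\chi(x')|\Gamma(x,x')|\bigr]\le\sqrt\zeta .
\]
As $t$ is bounded, $\omega\to0$.

\emph{Step 3: An upper bound on $P$.} For every $v$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:key} give
\[
\ip b{w+v}=\ip\one{\bT(w+v)}\le\sqrt P\,\bigl(\|v\|^2+t\tau\sigma^2\bigr)^{1/2}+o(1),
\]
where the $o(1)$ term does not depend on $v$. Choose $v=\bigl(\beta t\tau\sigma^2/(1-\beta)\bigr)^{1/2}\psi$. Since $\|b\|^2=\beta P$, this yields
\[
\ip bw\le\sqrt{P(1-\beta)t\tau\sigma^2}+o(1).
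\]

If $x$ is not good, then $1-\pi(x)\le t\pi(x)/L$. This is clear when $\pi(x)=1$, and otherwise it follows from $(1-\pi(x))^t\ge e^{-t\pi(x)/(1-\pi(x))}$. Hence $\|(\one-\chi)(\one-\pi)\|^2\le tp/L$. Now take the inner product of $b$ with the identity $\one=w+\pi+(\one-\chi)(\one-\pi)$. As $\|b\|\le1$,
\begin{equation}\label{eq:three}
P\le\sqrt{P(1-\beta)t\tau}\;\sigma+\sqrt{P\beta}\,\|\pi\|+\sqrt{2\nu_0/L}+o(1).
\end{equation}

Let $\Theta=p\beta+tp(1-\beta)\tau$. If $f$ is constant, then $\sigma^2+\|\pi\|^2=p$. The first two terms in \eqref{eq:three} then sum to at most $\sqrt{P\Theta}$ by the Cauchy--Schwarz inequality. If $f\to\infty$, the first term is at most $\sqrt{P\Theta}$, and the second is at most $\sqrt p=o(1)$.

In both cases, $\limsup(P-\sqrt{P\Theta})\le\sqrt{2\nu_0/L}$. Neither $P$ nor $\Theta$ depends on $L$, so we may let $L\to\infty$. Since $P$ is bounded away from zero, we conclude that $P\le\Theta+o(1)$.

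\emph{Step 4: Eliminating $\beta$.} By \eqref{eq:betatau}, $\Theta=\Psi(1-\beta)$, where
\[
\Psi(B)=p(1-B)+tp\bigl(B-e^{-2R}B^{1-1/t}\bigr).
\]
Its derivative is $\Psi'(B)=(t-1)p\,(1-e^{-2R}B^{-1/t})$, so $\Psi$ is nondecreasing on $[e^{-2tR},1]$. From $\tau\ge0$ and \eqref{eq:beta} we have $e^{-2tR}\le1-\beta\le1-P$. Thus $P\le\Psi(1-P)+o(1)$. With $B=1-P$, this reads
\begin{equation}\label{eq:final}
(1-p)(1-B)\le tpB\bigl(1-e^{-2R}B^{-1/t}\bigr)+o(1).
\end{equation}

If $f$ is constant, then eventually $t=f$ and $B\ge e^{-2fR_0}$. Pass to a subsequence along which $p$, $R$ and $B$ converge, and divide \eqref{eq:final} by $B$. At the limiting values, the left side of \eqref{eq:Delta} is at most its right side, with $B$ in place of $D$. By continuity of $\Delta$, we get $B\ge\Delta(f,p,R)-o(1)$.

If $f\to\infty$, then \eqref{eq:final} gives $1-B\le B\Lambda+o(1)$, where $\Lambda=fp(1-e^{-2R})$. So $B\ge1/(1+\Lambda)-o(1)$, and \eqref{eq:sandwich} again gives $B\ge\Delta(f,p,R)-o(1)$.

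Both conclusions contradict \eqref{eq:Plower}.
\end{proof}

\subsection{A Lower Bound for Every Straggler Fraction}

As in \cite{raviv,MR}, the next proof removes all the workers that hold a chosen data subset. The resulting loss is measured through $\bfT_\cU$, and it can be much larger than the weight of that data subset.

\begin{thm}\label{thm:allq}
For all $\gamma\ge1$, $q\in(0,1)$ and $R>0$, we have $\underline D(\gamma,q,R)\ge\varphi(\gamma,q,R)$.
\end{thm}

\begin{proof}
Let $p=\gamma/n$ and $f=n-\lfloor qn\rfloor$, and fix an $(n,p,R)$ scheme. Call $x$ \emph{light} if at most $\sqrt n$ workers hold it. Let $v$ be the indicator vector of the light data subsets. By Markov's inequality, $\|\one-v\|^2\le\gamma/\sqrt n$. Put $Q(\cU)=\ip v{\bfT_\cU v}$.

Suppose that $Q(\cU)>0$. Let $e_x$ be the $x$th standard basis vector, and put $\alpha_x=\ip v{\bfT_\cU e_x}$ and $\beta_x=\ip{e_x}{\bfT_\cU e_x}$. Let $c_x$ be the number of workers in $\cU$ that hold $x$. If $\beta_x=0$, then $\alpha_x=0$. If $\beta_x>0$, then $c_x\ge1$ by Lemma~\ref{lem:T}(b). Summing over the light $x$ with $\beta_x>0$, and using Lemma~\ref{lem:T}(c), we get
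\[
\sum_x\alpha_x=Q(\cU),\qquad\sum_x\beta_x\le\frac{2R|\cU|}k,\qquad\sum_xc_x\le pk|\cU| .
\]
By the Cauchy--Schwarz inequality, $\sum_x\alpha_x^2/\beta_x\ge kQ(\cU)^2/(2R|\cU|)$. So one of these $x$ satisfies
\[
\frac{\alpha_x^2}{\beta_x}\ge\frac{c_x\,Q(\cU)^2}{2Rp|\cU|^2}.
\]

Let $\cU'$ be obtained from $\cU$ by deleting the $c_x$ workers that hold $x$. Put $v'=v-(\alpha_x/\beta_x)e_x$. By Lemma~\ref{lem:T}(a) and (b),
\[
Q(\cU')=\ip{v'}{\bfT_{\cU'}v'}\le\ip{v'}{\bfT_\cU v'}=Q(\cU)-\frac{\alpha_x^2}{\beta_x}.
\]
Hence either $Q(\cU')=0$ or
\begin{equation}\label{eq:step}
\frac1{Q(\cU')}-\frac1{Q(\cU)}\ge\frac{Q(\cU)-Q(\cU')}{Q(\cU)^2}\ge\frac1{2\gamma R}\cdot\frac{c_x/n}{(|\cU|/n)^2}.
\end{equation}

Start from $\cU=[n]$, where $Q(\cU)\le1$. Repeat this step as long as $Q(\cU)>0$ and $|\cU|\ge f+\sqrt n$. The final set $\cU$ has at least $f$ workers.

Suppose that $Q(\cU)>0$ at the end. Then the last factors in \eqref{eq:step} form a Riemann sum of mesh at most $n^{-1/2}$. It converges to $\int_{1-q}^1z^{-2}\,dz=q/(1-q)$, uniformly over schemes. So in all cases
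\[
Q(\cU)\le\Bigl(1+\frac q{2\gamma R(1-q)}\Bigr)^{-1}+o(1)=1-\varphi+o(1).
\]
Finally, $\ip\one{\bfT_\cU\one}^{1/2}\le Q(\cU)^{1/2}+\|\one-v\|$. Every $f$-subset of $\cU$ therefore has error at least $\varphi-o(1)$.
\end{proof}

\section{The Tradeoff between Load, Rate and Error}
\label{sec:tradeoff}

Theorems~\ref{thm:sum} and~\ref{thm:main} give the rate--distortion function.

\begin{cor}\label{cor:exact}
Along any sequence with $n/f\to\infty$ and with $fp$ and $R>0$ bounded,
\[
D^*(n,f,p,R)-\Delta(f,p,R)\to0 .
\]
In particular, fix $f$ and $p\in(0,1]$, and let $\frac{1-p}{1-p+fp}<D<1$. The least rate for which $\lim_{n\to\infty}D^*(n,f,p,R)\le D$ is
\[
R(D)=\frac1{2f}\ln\frac1D-\frac12\ln\Bigl(1-\frac{(1-p)(1-D)}{fpD}\Bigr).
\]
\end{cor}

\begin{proof}
The first claim combines the two theorems. The second follows by solving \eqref{eq:Delta} for $R$.
\end{proof}

\begin{remark}
A BIBD code with unquantized messages has normalized error
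\[
1-\frac{fp}{1+(f-1)\frac{np-1}{n-1}}
\]
\cite{kadhe}, which tends to $(1-p)/(1-p+fp)$ as $n\to\infty$. By Corollary~\ref{cor:exact} and \eqref{eq:sandwich}, for fixed $f$ and $p$ no scheme of any fixed rate has a smaller limiting error.
\end{remark}

For constant replication the formula simplifies, and no bound on $fp$ is needed.

\begin{cor}\label{cor:sparse}
Fix $R_0$. As $q\to1$, both $\underline D(\gamma,q,R)$ and $\overline D(\gamma,q,R)$ equal
\[
\frac1{1+\gamma(1-q)(1-e^{-2R})}+o(1),
\]
uniformly over $\gamma\ge1$ and $0<R\le R_0$.
\end{cor}

\begin{proof}
Let $\nu=\gamma(1-q)$, and let $D_0$ be the displayed fraction. Theorem~\ref{thm:sum} and \eqref{eq:sandwich} give $\overline D\le D_0$. For the lower bound, fix $\varepsilon\in(0,1)$ and put $\nu_1=1/(\varepsilon(1-e^{-2\varepsilon}))$. There are three cases.

If $R\le\varepsilon$, then $1-e^{-2R}\ge2R(1-\varepsilon)$. Theorem~\ref{thm:allq} then gives $\underline D\ge q/(1+2\nu R)\ge q(1-\varepsilon)D_0$.

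If $R>\varepsilon$ and $\nu>\nu_1$, then $D_0<\varepsilon$, so $\underline D\ge D_0-\varepsilon$.

If $\nu\le\nu_1$, apply Theorem~\ref{thm:main} with $\nu_0=\nu_1+1$, and then \eqref{eq:sandwich} with $p=\gamma/n\to0$. This gives $\underline D\ge D_0-\varepsilon$ once $1/(1-q)>K_0$.
\end{proof}

\begin{remark}
For fixed $\gamma$, $q$ and $m$, the normalized BIBD bound of \cite[Corollary 1]{MR} tends to $m/(m+\gamma(1-q))$ as $n\to\infty$. It is obtained with $d/m$ real numbers per worker. In the Gaussian model, and for every $q$, Theorem~\ref{thm:sum} reaches the same value when $1-e^{-2R}=1/m$. For $m\ge2$ this rate is at most $1/m$ \emph{bits} per coordinate, because $(1-1/m)^m\ge1/4$.
\end{remark}

\begin{remark}
The hypothesis that $n/f$ is large cannot be removed from Theorem~\ref{thm:main}. Take $R=1$, a small fixed $q$ and a large $\gamma$. Theorem~\ref{thm:tree} gives error $O(q/\gamma)$, whereas \eqref{eq:sandwich} shows that $\Delta$ is asymptotically at least $1/(1+\gamma)$. Cooperation between workers that share data therefore helps by an unbounded factor when stragglers are rare.
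\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusion}

For independent Gaussian partial gradients, we determined the optimal worst-case error of finite-rate gradient coding when $n/f\to\infty$ with $fp$ and $R$ bounded. In this regime it is asymptotically optimal for each worker to add its partial gradients and compress the sum. For every fixed straggler fraction, with $R\le1$ and $n\to\infty$, the optimal error lies between $\varphi$ and $C(\varphi+e^{-\gamma R/C})$.

We have not determined the exact error at a fixed straggler fraction. In particular, we do not know whether the formula of Corollary~\ref{cor:sparse} becomes exact once $q$ exceeds a threshold that depends on $R$. Our proof of Theorem~\ref{thm:main} also gives no useful value of $K_0$. Other natural questions concern correlated partial gradients, and workers with unequal loads or rates.

\appendix[Proof of Lemma~\ref{lem:key}]

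Here $C$ denotes constants that depend only on $L$ and on the upper bounds for $tp$ and $R$.

For good $x$, let $z_j(x)=(a_j(x)-\pi(x))/(1-\pi(x))$. For other $x$, let $z_j(x)=0$. Then $u_j=wz_j$. For good $x$ and $j\sim\mu$, the variable $z_j(x)$ has mean zero and variance $\vartheta(x)=\pi(x)/(1-\pi(x))$. Moreover,
\begin{equation}\label{eq:good}
1+t\vartheta(x)\le(1+\vartheta(x))^t=(1-\pi(x))^{-t}\le e^L .
\end{equation}

Draw a $t\times K$ array $(j_{i,l})$ of i.i.d.\ samples from $\mu$. Let $\cU$ be the set of its entries, and let $N=tK$. From each row $i$, choose one entry $j_i$ uniformly and independently. The set $\cF=\{j_1,\dots,j_t\}\subseteq\cU$ has the law used to define $\bT$, and so does each column of the array.

Put $\bar z_i=\frac1K\sum_lz_{j_{i,l}}$ and $d_i=z_{j_i}-\bar z_i$. Define
\[
y=w\prod_{i=1}^t(\one-z_{j_i}),\qquad\tilde y=w\prod_{i=1}^t(\one-d_i).
\]
If $x$ is good and worker $j_i$ holds it, then $z_{j_i}(x)=1$. If $x$ is not good, then $w(x)=0$. So $y$ vanishes on all data held by $\cF$, and $\bfT_\cF y=0$ by Lemma~\ref{lem:T}(b).

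We may therefore replace $w+v$ by $w+v-y$ in the quadratic form of $\bfT_\cF$. Using $\bfT_\cF\preceq\bfT_\cU\preceq\bfI$ and the triangle inequality, we obtain
\begin{equation}\label{eq:start}
\ip{w+v}{\bT(w+v)}^{1/2}\le\bigl(\E\ip{w+v-\tilde y}{\bfT_\cU(w+v-\tilde y)}\bigr)^{1/2}+\bigl(\E\|y-\tilde y\|^2\bigr)^{1/2}.
\end{equation}

\emph{Step 1: The vectors $y$ and $\tilde y$ are close.} Fix a good $x$ and drop it from the notation. We have $\E(1-z_{j_i})^2=1+\vartheta$ and
\[
\E(1-d_i)^2=\E(1-z_{j_i})(1-d_i)=1+\vartheta-\vartheta/K .
\]
The rows are independent. By \eqref{eq:good} and $w^2\vartheta\le\pi$,
\[
\E(y-\tilde y)^2=w^2\bigl[(1+\vartheta)^t-(1+\vartheta-\vartheta/K)^t\bigr]\le\frac{t\pi e^L}K .
\]
Averaging over $x$ gives
\begin{equation}\label{eq:close}
\E\|y-\tilde y\|^2\le tpe^L/K .
\end{equation}

\emph{Step 2: Orthogonal decomposition.} Condition on the array. Then $\bfT_\cU$ is fixed, and $d_1,\dots,d_t$ are independent with mean zero. Let
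\[
\kappa_i(x,x')=\E[d_i(x)d_i(x')\mid\text{array}]=\frac1K\sum_lz_{j_{i,l}}(x)z_{j_{i,l}}(x')-\bar z_i(x)\bar z_i(x').
\]
Expanding the product gives
\[
w+v-\tilde y=v-w\sum_{\emptyset\ne I\subseteq[t]}(-1)^{|I|}\prod_{i\in I}d_i .
\]
The terms of this sum have conditional mean zero and are conditionally uncorrelated. Hence
\begin{equation}\label{eq:decomp}
\E\ip{w+v-\tilde y}{\bfT_\cU(w+v-\tilde y)}\le\|v\|^2+\E\tr(\bfT_\cU\bfC_1)+\E\tr(\bfT_\cU\bfC_2),
\end{equation}
where $\bfC_1$ and $\bfC_2$ are the $k\times k$ matrices with entries
\[
\bfC_1(x,x')=\frac{w(x)w(x')}k\sum_i\kappa_i(x,x'),\qquad
\bfC_2(x,x')=\frac{w(x)w(x')}k\sum_{|I|\ge2}\prod_{i\in I}\kappa_i(x,x').
\]

\emph{Step 3: The first-order term.} Let $\tau_\cU=\frac1N\sum_{r=2}^{N+1}\lambda_r(\bfT_\cU)$. Apply Lemma~\ref{lem:T}(d) to the $K$ columns of the array, with $\psi=b/\|b\|$. Divide by $N$, take expectations, and use Jensen's inequality on both sides. By \eqref{eq:beta},
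\[
-\ln(1-\E\tau_\cU)\le2R+\frac1t\ln\bigl(1-\ip\psi{\bT\psi}\bigr)\le2R+\frac1t\ln(1-\beta)=-\ln(1-\tau).
\]
Thus $0\le\E\tau_\cU\le\tau$, which proves the first claim of the lemma.

Let $\bfS=\frac1k\sum_{i,l}u_{j_{i,l}}u_{j_{i,l}}^T$. A covariance matrix is dominated by the corresponding second-moment matrix, so $\bfC_1\preceq\bfS/K$.

The nonzero eigenvalues of $\bfS$ are those of the $N\times N$ Gram matrix $\bfG$ of the vectors $u_{j_{i,l}}$ under $\ip\cdot\cdot$. Von Neumann's trace inequality \cite{HJ} and $0\preceq\bfT_\cU\preceq\bfI$ give
\[
\tr(\bfT_\cU\bfS)\le\sum_{r=1}^N\lambda_r(\bfT_\cU)\lambda_r(\bfG)\le\sigma^2(1+N\tau_\cU)+\sum_{r=1}^N\bigl(\lambda_r(\bfG)-\sigma^2\bigr)_+ .
\]
The last sum is the maximum of $\tr(\mathbf Q(\bfG-\sigma^2\bfI))$ over $0\preceq\mathbf Q\preceq\bfI$. Split $\bfG$ into its diagonal part and its off-diagonal part $\bfG'$. The sum is then at most
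\[
\sum_{i,l}\bigl(\|u_{j_{i,l}}\|^2-\sigma^2\bigr)_++\sqrt N\,\|\bfG'\|_F .
\]
For independent $j,j'\sim\mu$ we have $\E\ip{u_j}{u_{j'}}^2=\zeta/t^3$. Hence $\E\|\bfG'\|_F\le N\sqrt{\zeta/t^3}$. Since $N=tK$ and $\sigma^2\le1$, these bounds give
\begin{equation}\label{eq:first}
\E\tr(\bfT_\cU\bfC_1)\le t\tau\sigma^2+\frac1K+\omega+\sqrt{K\zeta}.
\end{equation}

\emph{Step 4: The higher-order terms.} Fix good $x,x'$, and use primes for quantities evaluated at $x'$. Let $c=\E z_jz_j'$. By \eqref{eq:good},
\[
|c|\le\sqrt{\vartheta\vartheta'}\le e^L/t,\qquad|c|\le e^{2L}|\Gamma(x,x')| .
\]
Identity \eqref{eq:square} gives $z_j^2=z_j(1-2\pi)/(1-\pi)+\vartheta$. Therefore
\[
\rho:=\E z_j^2z_j'^2\le e^{2L}|c|+\vartheta\vartheta' .
\]

The variables $\kappa_i=\kappa_i(x,x')$ are i.i.d.\ with mean $\alpha_1=(1-1/K)c$. Let $\alpha_2=\E\kappa_i^2$. Expanding the squares gives
\[
\E\Bigl(\frac1K\sum_lz_{j_{i,l}}z_{j_{i,l}}'\Bigr)^2\le c^2+\frac\rho K,\qquad
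\E\,\bar z_i^2\bar z_i'^2=\frac{K\rho+K(K-1)(\vartheta\vartheta'+2c^2)}{K^4}\le\frac{\rho+3\vartheta\vartheta'}K .
\]
So $\alpha_2\le2c^2+(4\rho+6\vartheta\vartheta')/K$. It follows that
\[
\alpha:=t(\alpha_2+2|\alpha_1|)\le C\Bigl(t|c|+\frac1{Kt}\Bigr).
\]
In particular, $\alpha\le C$.

Grouping pairs $(I,J)$ by their union, we obtain
\[
\E\Bigl(\sum_{|I|\ge2}\prod_{i\in I}\kappa_i\Bigr)^2=\sum_{|I|,|J|\ge2}\alpha_2^{|I\cap J|}\alpha_1^{|I\triangle J|}\le\sum_{h=2}^t\binom th(\alpha_2+2|\alpha_1|)^h\le\alpha^2e^\alpha .
\]
The right side is at most $C\bigl(t^2\Gamma(x,x')^2+(Kt)^{-2}\bigr)$. Since $0\le w\le\chi$, averaging over $x,x'$ yields
\[
\E\|\bfC_2\|_F^2\le C\Bigl(\frac\zeta t+\frac1{K^2t^2}\Bigr).
\]
By Lemma~\ref{lem:T}(a) and (c), $\|\bfT_\cU\|_F^2\le\tr\bfT_\cU\le2RtK$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:higher}
\E\tr(\bfT_\cU\bfC_2)\le C\sqrt{K\zeta+1/K}.
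\end{equation}

Substitute \eqref{eq:first} and \eqref{eq:higher} into \eqref{eq:decomp}, and then \eqref{eq:close} and \eqref{eq:decomp} into \eqref{eq:start}. The lemma follows from the subadditivity of the square root. \hfill$\square$

\end{document}
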